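\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Short Completeness Proofs for Environment Optimization in Prioritized Multi-Agent Navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao and Prorok gave conditions under which disk-shaped agents in the plane all reach their goals, when the obstacle region may be reshaped at constant area. We derive their four completeness theorems from two elementary lemmas, both proved here. The offline theorems concern separated starts and goals in an environment that is convex or whose outer boundary is not a wall. They follow from a single relocation of the obstacles, which also yields the priority-ordered distance bounds. The online theorems concern tasks that are solvable without obstacles. They follow from an explicit rule that places the obstacles according to the current agent positions, with no time slicing and no limit. The area and rate thresholds are the original ones. In the prioritized offline theorem, travel within a component of the start or goal region is counted as free only if the largest agent fits through it. The original proof assumes this tacitly, and we show that the theorem fails if such travel is always counted as free.
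\end{abstract}

\section{Introduction}\label{sec:intro}

A team of robots that is blocked in one floor plan may move freely in another. Gao and Prorok \cite{GP} made this observation quantitative by treating the obstacle region as a set of fixed area whose shape can be chosen. If the shape is chosen before the agents move (\emph{offline}), enough free area ensures that every agent arrives. If it changes while they move (\emph{online}), a large enough rate of change does so. Their main results, Theorems 3 and 4 of \cite{GP}, lower both requirements by ranking the agents, and bound the performance of each agent according to its rank.

The proofs in \cite{GP} build the obstacle layout in stages. Offline, paths are assembled from pieces that end on region boundaries, and re-entries into the regions are treated separately. The layout is revised once per agent, and an external theorem on multi-robot planning finishes the argument. Online, time is cut into slices, the offline argument is repeated in each slice, and the slice length is sent to zero. Priorities then call for a system of scheduling inequalities.

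The purpose of this paper is to show that these stages can be dispensed with. We number the theorems as in \cite{GP} and make three contributions.
\begin{enumerate}[(i)]
\item We prove the offline Theorems \ref{thm:off} and \ref{thm:poff}, for separated starts and goals, by joining agent \emph{centers} and clearing all corridors at once. The prioritized theorem becomes the statement that a path in a tree costs no more than the tree. This includes the distance bound, which is stated in \cite{GP} but not derived in the proof there. As in \cite{GP}, straight corridors must not be cut by an outer wall [Rem.~\ref{rem:wall}].

\item We prove the online Theorems \ref{thm:on} and \ref{thm:pon}, for tasks solvable without obstacles, from one formula for the obstacle region. The formula changes that region no faster than the agents change the area they cover. The priority schedule reduces to sending the agents in batches, and its time constant is explicit.

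\item We identify a convention on which Theorem \ref{thm:poff} depends. Two agents in the same component can be joined at no cost if the component is wide enough to pass through. A two-agent example shows that connectedness alone does not suffice.
\end{enumerate}

\noindent\textbf{Related work.} The model and the four theorems are due to Gao and Prorok, with the unprioritized ones first appearing in \cite{GP0}. We keep their use of straight corridors and their order of attaching agents, which the thresholds encode. Later work \cite{GYP,GFCP} optimizes environments jointly with policies or trajectories. We know of no proofs of these theorems other than those in \cite{GP,GP0}. The learning method of \cite{GP} and its constraint guarantee are outside our scope.

Three further ideas are borrowed, and each is proved where it is used. \v{C}\'ap et al.\ \cite{CNKS,CVK} move robots in turn along paths that avoid the endpoints of the others. Solomon and Halperin \cite[Sec.~2.4]{SH} pass a resting robot by replacing part of a path with a circular arc; see also \cite{ABHS} for planning under separation assumptions. Filling nested sets up to a prescribed area is the construction behind the bathtub principle \cite[Thm.~1.14]{LL}. Our observation is that this filling, used as an obstacle policy, meets exactly the rate bound of \cite{GP}.

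\section{Problem Formulation}\label{sec:problem}

The environment $\cE\subset\mathbb{R}^2$ contains three pairwise disjoint sets: a bounded starting region $\cS$, a bounded destination region $\cD$, and an obstacle region $\Delta$ of finite area. All regions are measurable, $|\cdot|$ denotes area, and $B(\bx,r)$ is the \emph{open} disk with center $\bx$ and radius $r$. The free area is
\begin{equation}
\Phi=|\cE\setminus(\Delta\cup\cS\cup\cD)|.
\end{equation}

Agent $A_i$, $i=1,\dots,n$, has body $B(\bx,r_i)$ when its center is at $\bx$, and must travel from $\bs_i\in\cS$ to $\bd_i\in\cD$. We call $\bs_i$ and $\bd_i$ its \emph{terminals} and write $\hat r=\max_i r_i$. Priorities satisfy $\rho_1\ge\dots\ge\rho_n>0$. A motion is \emph{collision-free} if at all times the bodies are disjoint from each other and from the current obstacle region. Agents \emph{succeed} if a continuous collision-free motion brings them to their destinations in finite time.

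An \emph{offline scheme} replaces $\Delta$, before any agent moves, by a set $\Delta^*\subset\cE\setminus(\cS\cup\cD)$ with $|\Delta^*|=|\Delta|$. An \emph{online scheme} of capacity $\dot\Delta$ is a family of sets $\Delta(t)\subset\cE$ with $\Delta(0)=\Delta$, $|\Delta(t)|=|\Delta|$ and
\begin{equation}\label{eq:capacity}
|\Delta(t)\setminus\Delta(t')|\le\dot\Delta\,|t-t'|\quad\text{for all }t,t'\ge0 .
\end{equation}
The left side is half the area of the symmetric difference, which is the measure of change in \cite[App.~B]{GP}. As there, only the displaced area is charged, and an online scheme may use terminals that are currently unoccupied.

\begin{remark}\label{rem:wall}
The collision rules of \cite{GP}, which we have adopted, do not involve $\partial\cE$. If bodies must also remain in $\cE$, our offline proofs apply whenever their straight corridors lie in $\cE$, for instance when $\cE$ is convex. The straight paths of \cite{GP} need the same proviso, and some condition is necessary because $\cE$ could have a neck narrower than an agent. The online proofs are unaffected.
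\end{remark}

Sec.~\ref{sec:unprior} states the two lemmas and the unprioritized theorems, and Sec.~\ref{sec:prior} treats priorities. The appendices contain the proofs.

\section{Completeness of Unprioritized System}\label{sec:unprior}

Both settings require moving the obstacles out of a set $U$ that the agents need. The first lemma does so in a way that is stable under changes of $U$.

\begin{lemma}[Displacement]\label{lem:disp}
Fix a region $W\supset\Delta$. To every region $U$ with $|W\setminus U|\ge|\Delta|$ one can assign a set $\Delta[U]\subset W\setminus U$ of area $|\Delta|$, such that $\Delta[U]=\Delta$ when $U\cap\Delta=\emptyset$, and such that any two of these regions $U,V$ satisfy
\begin{equation}\label{eq:stable}
|\Delta[U]\setminus\Delta[V]|\le\max\{|U\setminus V|,\,|V\setminus U|\}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:disp}.
\end{proof}

Offline, $U$ will be a network of corridors, and only the existence of $\Delta[U]$ matters. Online, $U$ will be the union of the bodies, and \eqref{eq:stable} gives the rate.

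\subsection{Offline Environment Optimization}

We use the first two assumptions of \cite{GP}, with the first rewritten in terms of centers.

\begin{assumption}\label{as:sep}
For $i\ne j$, both $\|\bs_i-\bs_j\|$ and $\|\bd_i-\bd_j\|$ are at least $r_i+r_j+2\hat r$. For every $i$, we have $B(\bs_i,r_i+2\hat r)\subset\cS$ and $B(\bd_i,r_i+2\hat r)\subset\cD$.
\end{assumption}

\begin{assumption}\label{as:plan}
Each agent's planner finds an optimal trajectory when a feasible one exists, and trajectories are executed exactly.
\end{assumption}

A \emph{link} is a curve between two terminals, of one of two kinds. A \emph{straight link} is a segment, and its cost is its length. An \emph{inner link} is a curve of finite length with $B(\bx,\hat r)\subset\cS\cup\cD$ at each of its points $\bx$, and its cost is zero. Links may cross each other, the obstacles and other terminals. The cost of a family of links is the sum of their costs.

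\begin{lemma}[Routing]\label{lem:route}
Under Assumptions \ref{as:sep}--\ref{as:plan}, let a finite family of links have cost $L$, and let $\Phi\ge2\hat rL$. Then there is an offline scheme under which all agents whose two terminals are joined by a chain of these links succeed, while any other agents stay at their starts. The distance that each agent travels outside $\cS\cup\cD$ is at most the cost of its chain.
\end{lemma}
\begin{proof}
See Appendix \ref{app:route}.
\end{proof}

Lemma \ref{lem:route} contains all the geometry of the offline problem. Each offline theorem is now a choice of links.

\begin{theorem}\label{thm:off}
Let Assumptions \ref{as:sep}--\ref{as:plan} hold and put $d_{\max}=\sup\{\|\bx-\by\|:\bx\in\cS,\ \by\in\cD\}$. If
\begin{equation}
\Phi\ge2n\,d_{\max}\hat r,
\end{equation}
then all agents succeed under some offline scheme.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:route} to the $n$ segments $[\bs_i,\bd_i]$.
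\end{proof}

\subsection{Online Environment Optimization}

In the online setting of \cite{GP}, the regions are $\cS=\bigcup_iB(\bs_i,r_i)$ and $\cD=\bigcup_iB(\bd_i,r_i)$, and separation is replaced by the following hypothesis.

\begin{assumption}\label{as:ref}
There are reference trajectories $\bp_i:[0,T]\to\cE$ from $\bs_i$ to $\bd_i$, with speeds at most $\hat v$, that are collision-free when there are no obstacles.
\end{assumption}

\begin{theorem}\label{thm:on}
Let Assumption \ref{as:ref} hold. If
\begin{equation}
\dot\Delta\ge2n\hat r\hat v,
\end{equation}
then all agents succeed, along their reference trajectories, under some online scheme of capacity $\dot\Delta$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:on}.
\end{proof}

The scheme depends only on the current agent positions and the initial layout. It works because the agents vacate exactly as much area as they enter. In particular, the hypothesis $\cE\setminus(\Delta\cup\cS\cup\cD)\ne\emptyset$ of \cite{GP} is not needed.

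\section{Completeness of Prioritized System}\label{sec:prior}

With less free area, agents have to share corridors. With less capacity, they have to take turns or slow down. The same two lemmas cover both situations.

\subsection{Offline Prioritized Environment Optimization}

Let $\cS_{A_i}$ and $\cD_{A_i}$ be the path components of $\cS$ and $\cD$ that contain $\bs_i$ and $\bd_i$. A component is \emph{passable} if any two of its terminals are joined by an inner link. Under Assumption \ref{as:sep}, every convex component is passable. For components $X,Y$, set
\begin{equation}\label{eq:dist}
d(X,Y)=\begin{cases}0,&X=Y\text{ passable},\\ \sup\limits_{\bx\in X,\,\by\in Y}\|\bx-\by\|,&\text{otherwise}.\end{cases}
\end{equation}
Following \cite{GP}, put $d_{A_1}=d(\cS_{A_1},\cD_{A_1})$ and, for $j\ge2$,
\begin{equation*}
d_{A_j,\cS}=\min_{k<j}d(\cS_{A_j},\cS_{A_k}),\quad d_{A_j,\cD}=\min_{k<j}d(\cD_{A_j},\cD_{A_k}).
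\end{equation*}
These determine the constants\footnote{The summand in \cite[Eq.~(5)]{GP} is printed with index $i$. We read it as $j$, in agreement with the area condition and the monotonicity asserted there.}
\begin{equation}\label{eq:Ci}
C_i=d_{A_1}+\sum_{j=2}^{i}\big(d_{A_j,\cS}+d_{A_j,\cD}\big).
\end{equation}

\begin{theorem}\label{thm:poff}
Let Assumptions \ref{as:sep}--\ref{as:plan} hold and define $C_i$ by \eqref{eq:dist}--\eqref{eq:Ci}. If
\begin{equation}
\Phi\ge2\hat rC_n=2d_{A_1}\hat r+\sum_{j=2}^n2\big(d_{A_j,\cS}+d_{A_j,\cD}\big)\hat r,
\end{equation}
then all agents succeed under some offline scheme, with $A_i$ traveling at most $C_i$ outside $\cS\cup\cD$. The bounds are ordered by priority: $C_1\le\dots\le C_n$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:poff}.
\end{proof}

Theorem \ref{thm:poff} does not require Assumption 4 of \cite{GP}, which compares distances within $\cS$ and $\cD$ to distances between them.

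The case $X=Y$ of \eqref{eq:dist} needs a comment. In \cite{GP}, the maximal distance is defined for distinct components, and the distance matrices have zero diagonal. The proof there takes for granted that an agent can move between terminals of one component without any change of the obstacles. In that situation, when all components are passable, \eqref{eq:dist} gives exactly the constants of \cite{GP}. If one reads $d(X,X)$ as the diameter of $X$ instead, the constants can only increase, so Theorem \ref{thm:poff} implies that version for components of any shape. The remaining reading is false.

\begin{proposition}\label{prop:neck}
If $d(X,X)$ is set to zero for every path component $X$, then Theorem \ref{thm:poff} fails. It fails already for two unit disks in a square environment, with $\cS$ and $\cD$ connected and Assumption 4 of \cite{GP} satisfied.
\end{proposition}
\begin{proof}
See Appendix \ref{app:neck}.
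\end{proof}

Stopping the construction early gives partial completeness.

\begin{corollary}\label{cor:off}
Let Assumptions \ref{as:sep}--\ref{as:plan} hold and let $\Phi\ge2\hat rC_b$ for some $1\le b<n$. Then $A_1,\dots,A_b$ succeed under some offline scheme. So does every $A_j$ whose two components are passable and coincide with those of some $A_i$, $i\le b$.
\end{corollary}
\begin{proof}
See Appendix \ref{app:poff}.
\end{proof}

\subsection{Online Prioritized Environment Optimization}

Assumption 3 of \cite{GP} also asks that the reference trajectories do not overlap. We call them \emph{non-overlapping} if the regions swept by different agents are disjoint, which is what allows the proof in \cite{GP} to pause some agents while others move. We prove the theorem both with and without this property.

\begin{theorem}\label{thm:pon}
Let Assumption \ref{as:ref} hold, let $1\le b<n$ be an integer, and suppose that
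\begin{equation}
\dot\Delta\ge2b\hat r\hat v .
\end{equation}
Then all agents succeed under some online scheme of capacity $\dot\Delta$, with arrival times $T_i\le C_T/\rho_i$. One may always take $C_T=nT\rho_1/b$. For non-overlapping reference trajectories, one can achieve
\begin{equation}\label{eq:batch}
T_i\le\lceil i/b\rceil\,T,\qquad C_T=T\max_{j}\rho_j\lceil j/b\rceil .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:pon}.
\end{proof}

\begin{corollary}\label{cor:on}
In Theorem \ref{thm:pon} with non-overlapping reference trajectories, the $\min\{n,\,b\lfloor T_{\max}/T\rfloor\}$ agents of highest priority arrive by any given deadline $T_{\max}$.
\end{corollary}
\begin{proof}
These indices $i$ satisfy $\lceil i/b\rceil T\le T_{\max}$.
\end{proof}

The simpler schedule does not weaken the guarantee. The schedule of \cite[App.~E]{GP} alternates obstacle motion with agent motion and serves at most $b$ agents at once. It therefore allots at least $2T\max\{1,i/b\}\ge\lceil i/b\rceil T$ to finishing the first $i$ agents. Hence the constant in \eqref{eq:batch} is no larger, and the count in Corollary \ref{cor:on} no smaller, than what that schedule guarantees.

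\section{Conclusion}

For obstacles that can be reshaped at constant area, the completeness theorems of Gao and Prorok rest on two facts. Offline, separated terminals leave enough room to pass a resting agent at no cost in area, so it suffices to pay for a network of links. Online, filling nested sets moves the obstacles no faster than the agents require. Priorities enter only through the choice of a tree in the first case and of a departure order in the second.

\appendices

\section{Proof of Lemma \ref{lem:disp}}\label{app:disp}

\noindent\textbf{Construction.} The sets $F_c=\Delta\cup(W\cap B(\mathbf{0},c))$, $0\le c\le\infty$, increase from $\Delta$ to $W$. The area $|F_c\setminus U|$ is continuous in $c$, at most $|\Delta|$ at $c=0$, and at least $|\Delta|$ at $c=\infty$. Let $c(U)$ be the least $c$ at which it equals $|\Delta|$, and put
\begin{equation}
\Delta[U]=F_{c(U)}\setminus U .
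\end{equation}
If $U\cap\Delta=\emptyset$, then $c(U)=0$ and $\Delta[U]=\Delta$.

\smallskip
\noindent\textbf{Stability.} Since $\Delta[U]$ and $\Delta[V]$ have the same finite area, both sides of \eqref{eq:stable} are symmetric in $U,V$. We may thus assume $c(U)\le c(V)$. A point of $\Delta[U]$ then lies in $F_{c(V)}\setminus U$, so it is missing from $\Delta[V]$ only if it lies in $V\setminus U$. \qed

\section{Proof of Lemma \ref{lem:route}}\label{app:route}

\noindent\textbf{Obstacles.} Let $U$ be the union of the disks $B(\bx,\hat r)$ over all points $\bx$ of the links. A straight link of length $\ell$ contributes a rectangle of area $2\hat r\ell$ and two half-disks, and the half-disks lie in $\cS\cup\cD$ by Assumption \ref{as:sep}. An inner link contributes nothing outside $\cS\cup\cD$. So $U$ covers an area of at most $2\hat rL\le\Phi$ in the set $W=\cE\setminus(\cS\cup\cD)$, whose area is $|\Delta|+\Phi$. Lemma \ref{lem:disp} gives $\Delta^*=\Delta[U]$, which is disjoint from $U\cup\cS\cup\cD$.

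\smallskip
\noindent\textbf{Agents.} Surround each terminal $\bz$ of each agent $A_j$ by the open disk $G_\bz=B(\bz,r_j+\hat r)$. These $2n$ disks are pairwise disjoint, by Assumption \ref{as:sep} and $\cS\cap\cD=\emptyset$. A body centered on $\partial G_\bz$ lies in $B(\bz,r_j+2\hat r)\subset\cS\cup\cD$.

View the chain of $A_i$ as a curve from $\bs_i$ to $\bd_i$, and go through the terminals $\bz$ of the other agents. Whenever the curve meets $G_\bz$, replace the part between its first and last visits to $\partial G_\bz$ by an arc of $\partial G_\bz$. The new curve avoids $G_\bz$, because its two ends lie outside $G_\bz$. The arc meets none of the $2n$ disks, so no earlier replacement is spoiled.

Along the final curve, the body of $A_i$ stays in $U\cup\cS\cup\cD$ and hence avoids $\Delta^*$. Its center stays at distance at least $r_j+\hat r\ge r_j+r_i$ from both terminals of every other agent $A_j$. The agents can therefore follow their curves one at a time, in any order. The arcs and inner links lie in $\cS\cup\cD$, so the length outside $\cS\cup\cD$ is at most the cost of the chain. \qed

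\begin{remark}
Success does not require handing these curves to the agents. Suppose that they plan in turn, as in \cite{CVK}, each avoiding the trajectories already chosen and the agents still at their starts. An agent can always wait for its predecessors to arrive and then follow the curve above. By Assumption \ref{as:plan}, its planner therefore returns a solution.
\end{remark}

\section{Proof of Theorem \ref{thm:poff} and Corollary \ref{cor:off}}\label{app:poff}

Join $\bs_1$ to $\bd_1$ by a straight link, of cost at most $d_{A_1}$. For each $j\ge2$, join $\bs_j$ to a start $\bs_k$, $k<j$, that attains the minimum defining $d_{A_j,\cS}$. Use an inner link if the two starts share a passable component, and a straight link otherwise. By \eqref{eq:dist}, the cost is at most $d_{A_j,\cS}$. Attach $\bd_j$ to an earlier destination in the same way, at cost at most $d_{A_j,\cD}$.

The links chosen for $A_1,\dots,A_i$ are the edges of a tree $\Gamma_i$ on the terminals of these agents. Its cost is at most $C_i$, and it contains a chain from $\bs_i$ to $\bd_i$ that repeats no link. Lemma \ref{lem:route}, applied to $\Gamma_n$, gives success and the distance bounds. The $C_i$ are nondecreasing because the terms of \eqref{eq:Ci} are nonnegative.

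For the corollary, apply Lemma \ref{lem:route} to $\Gamma_b$ together with inner links from $\bs_j$ to $\bs_i$ and from $\bd_i$ to $\bd_j$ for each additional agent $A_j$. \qed

\section{Proof of Theorem \ref{thm:on}}\label{app:on}

Let $\bq_1,\dots,\bq_n$ be any trajectories with $\bq_i(0)=\bs_i$ along which the bodies stay pairwise disjoint, and let $U(t)=\bigcup_iB(\bq_i(t),r_i)$. Then $|U(t)|=|\cS|$, so $|\cE\setminus U(t)|\ge|\cE|-|\cS|\ge|\Delta|$. Apply Lemma \ref{lem:disp} with $W=\cE$ and set
\begin{equation}
\Delta(t)=\Delta[U(t)] .
\end{equation}
This set has area $|\Delta|$, avoids all bodies, and equals $\Delta$ at $t=0$.

For two disks of equal radius, $|B(\bx,r)\setminus B(\by,r)|\le2r\|\bx-\by\|$. Indeed, each line parallel to $\bx-\by$ meets the difference in length at most $\|\bx-\by\|$, and the lines that meet it lie in a strip of width $2r$. Summing over the agents bounds both $|U(t)\setminus U(t')|$ and $|U(t')\setminus U(t)|$, so \eqref{eq:stable} gives
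\begin{equation}\label{eq:rate}
|\Delta(t)\setminus\Delta(t')|\le2\hat r\sum_{i=1}^n\|\bq_i(t)-\bq_i(t')\| .
\end{equation}
Extend $\bp_i$ by $\bs_i$ for $t<0$ and by $\bd_i$ for $t>T$, and take $\bq_i=\bp_i$. The right side of \eqref{eq:rate} is at most $2n\hat r\hat v|t-t'|$, which proves \eqref{eq:capacity}. \qed

\section{Proof of Theorem \ref{thm:pon}}\label{app:pon}

By \eqref{eq:rate}, it suffices to find trajectories with disjoint bodies whose speeds sum to at most $b\hat v$ at almost every time.

In general, take $\bq_i(t)=\bp_i(bt/n)$. A common slowdown keeps the bodies disjoint, each speed is at most $b\hat v/n$, and $T_i\le nT/b\le(nT\rho_1/b)/\rho_i$.

In the non-overlapping case, take $\bq_i(t)=\bp_i\big(t-(\lceil i/b\rceil-1)T\big)$. Each body stays in its own swept region, at most $b$ agents move at once, and $A_i$ arrives by time $\lceil i/b\rceil T$. This gives \eqref{eq:batch}. \qed

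\section{Proof of Proposition \ref{prop:neck}}\label{app:neck}

Let $\cE=[-500,1500]^2$, $r_1=r_2=1$, $\bs_1=(0,0)$, $\bs_2=(0,1000)$ and $\bd_i=\bs_i+(1000,0)$. Let $\cS$ consist of the closed disks of radius $3$ about $\bs_1,\bs_2$ and a strip of width $10^{-3}$ along $[\bs_1,\bs_2]$. Put $\cD=\cS+(1000,0)$. Assumption \ref{as:sep} holds and $|\cS\cup\cD|\le36\pi+2<116$.

Both regions are connected. With zero diagonal, Assumption 4 of \cite{GP} holds trivially and $C_2=d_{A_1}=1000\sqrt2+6$. Choose $\Delta$ so that $\Phi=2C_2<2841$. Every offline scheme then has $|\cE\setminus\Delta^*|<3000$.

Suppose that both agents succeed. For $1<u<500$, the center of each agent crosses the circle of radius $u$ about each of its terminals. At that moment its body covers an arc of the circle of length at least $2$. By integration in $u$, the swept region has area at least $998$ within distance $500$ of each terminal. These four disks are disjoint and lie in $\cE$. Hence $|\cE\setminus\Delta^*|\ge3992$, a contradiction. \qed

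\end{document}
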